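\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\osc}{osc}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\BB}{\mathbb{B}}

\begin{document}

\title[Pathwise stability of Wonham filter]
{On pathwise exponential stability of Wonham filter under mixing of the extreme states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For an irreducible finite Markov chain observed in white noise through a nonconstant function $h$, we prove an explicit deterministic exponential bound on the error of the wrongly initialized Wonham filter. Positive transition intensities are required only between the states whose $h$-values lie on the relative boundary of the convex hull of all values. For chains with two-way transitions and generic $h$ this condition is also necessary. For scalar $h$ with unique maximum and minimum it involves just two intensities and, if there are at least three states, yields a rate strictly greater than $2\min_{p\ne q}\sqrt{\lambda_{pq}\lambda_{qp}}$. For a birth and death chain with strictly monotone $h$, such a bound exists if and only if $h$ is affine.
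\end{abstract}
\maketitle

\section{Introduction}

In \cite{CL}, Chigansky and Liptser bounded the error of a wrongly initialized Wonham filter by a nonrandom, exponentially decreasing function of time, provided that the signal can jump from every state to every other one. The subject of this note is which of these jumps are really needed.

Let $X$ be a Markov chain on $\mathbb{S}=\{1,\ldots,d\}$ with transition intensities matrix $\Lambda=(\lambda_{jk})$ and initial distribution $\nu$. It is observed through
\[
Y_t=\int_0^t h(X_s)\,ds+\sigma W_t,
\]
where $h:\mathbb{S}\to\mathbb{R}^m$, $\sigma>0$, and $W$ is an $m$-dimensional Wiener process independent of $X$. \emph{Throughout, $\Lambda$ is irreducible and $h$ is not constant.} With $h_k=h(k)$ and $\pi_t(h)=\sum_k\pi_t(k)h_k$, the filtering equation \cite{W} reads
\begin{equation}\label{wf}
d\pi_t(k)=\sum_j\lambda_{jk}\pi_t(j)\,dt
+\sigma^{-2}\pi_t(k)\big(h_k-\pi_t(h)\big)\cdot\big(dY_t-\pi_t(h)\,dt\big).
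\end{equation}
Its solution $\pi^\nu_t$ started from $\nu$ is the conditional law of $X_t$ given the observations up to time $t$. The solution started from another distribution $\beta$ is denoted by $\pi^{\beta\nu}_t$, and $\|\cdot\|$ is the $\ell^1$ norm. The result of \cite{CL} (see also Theorem 4.3 in \cite{BCL}) is that, for positive $\beta$ and $\nu$,
\begin{equation}\label{old}
\|\pi^{\beta\nu}_t-\pi^\nu_t\|\le C(\beta,\nu)\,e^{-\lambda_*t},
\qquad \lambda_*=2\min_{p\ne q}\sqrt{\lambda_{pq}\lambda_{qp}}.
\end{equation}

The rate $\lambda_*$ goes back to the asymptotic estimate of Atar and Zeitouni \cite{AZ}. The prefactor was improved by Chigansky and van Handel \cite{CvH}. The strongest form of \eqref{old} known to us is due to Cohen and Fausti (Theorem 2.2 in \cite{CF}):
\begin{equation}\label{cf}
D(\pi^{\beta\nu}_t,\pi^\nu_t)\le D(\beta,\nu)\,e^{-\lambda_*t},
\end{equation}
where $D=\tanh(\mathcal H/4)$ and $\mathcal H$ is Hilbert's projective metric. An extension to switching diffusions is given in \cite{Ch}. All these bounds give no decay once a single intensity vanishes, and it is suggested in \cite{CF} that positivity of all intensities may be needed for an explicit contraction rate. The refinements of $\lambda_*$ obtained there depend on the trajectory of the filter. For a merely irreducible chain the Lyapunov exponent of the error is negative (Theorem 4.1 in \cite{BCL}), but this describes typical observations and gives no deterministic bound at any finite time.

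Call a state $k$ \emph{extreme} if $h_k$ lies on the relative boundary of the convex hull of $h_1,\ldots,h_d$, and let $\BB$ be the set of extreme states. For $m=1$ these are the states at which $h$ is maximal or minimal. Our assumption is
\begin{equation}\label{mix}
\lambda_{pq}>0\quad\text{for all distinct }p,q\in\BB.
\end{equation}

Three constants enter the bound. A point in the relative interior of the convex hull of a finite family is a convex combination of all its members with positive weights. So we can fix $\theta\in(0,1/2]$ and weights $\theta_{kp}$ such that
\begin{equation}\label{theta}
h_k=\sum_{p\in\BB}\theta_{kp}h_p,\qquad \sum_{p\in\BB}\theta_{kp}=1,
\qquad \theta_{kp}\ge\theta\qquad(k\notin\BB).
\end{equation}
Let $\ell>0$ be a lower bound for the intensities in \eqref{mix} such that all states communicate through transitions of intensity at least $\ell$. The smallest positive intensity always serves. Finally, put
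\[
L=\sum_{j,k}|\lambda_{jk}|+\frac1{2\sigma^2}\sum_k|h_k|^2 .
\]

\begin{theorem}\label{th-main}
Assume \eqref{mix}. Then for arbitrary distributions $\beta$ and $\nu$, $P$-a.s. for all $t\ge0$,
\begin{equation}\label{main}
\|\pi^{\beta\nu}_t-\pi^\nu_t\|\le 3e^{-\gamma t},
\end{equation}
where
\[
\gamma=\frac{\ell}{12}\Big(\frac{\theta\ell}{4L}\Big)^{8d/\theta}.
\]
\end{theorem}

For a scalar $h$ with unique maximum and minimum, \eqref{mix} concerns two intensities out of $d(d-1)$. In this case we also improve the rate in \eqref{old} and \eqref{cf} for every chain with at least three states to which those bounds apply.

\begin{theorem}\label{th-rate}
Let $m=1$ and $d\ge3$, and let $h$ attain its maximum and its minimum at one state each. Assume \eqref{mix}. Then there is $\gamma'=\gamma'(\Lambda,h,\sigma)>0$ such that for arbitrary $\beta$ and $\nu$, $P$-a.s. for all $t\ge0$,
\begin{equation}\label{rate}
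\|\pi^{\beta\nu}_t-\pi^\nu_t\|\le 3e^{-(\lambda_*+\gamma')t}.
\end{equation}
\end{theorem}

For positive $\beta$ and $\nu$ the proofs also give \eqref{cf} with the rates $\gamma$ and $\lambda_*+\gamma'$ respectively, and an additional factor $3/2$ on the right. Unlike $\lambda_*$, the constants $\gamma$ and $\gamma'$ depend on $h$ and $\sigma$. They are small, and we do not claim that they are optimal.

Condition \eqref{mix}, on the other hand, is exact for a large class of models. We say that the chain has \emph{two-way transitions} if $\lambda_{jk}>0$ implies $\lambda_{kj}>0$; every reversible chain does. We call $h$ \emph{generic} if
\begin{itemize}
\item the vectors $h_k-h_j$, indexed by the ordered pairs $(j,k)$ with $\lambda_{jk}>0$, are distinct, and
\item the points $h_p$, $p\in\BB$, are distinct vertices of the convex hull.
\end{itemize}
Lebesgue almost every $h$ is generic.

\begin{theorem}\label{th-conv}
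Let the chain have two-way transitions and let $h$ be generic. If \eqref{mix} fails, then for every positive $\nu$ and every $\varepsilon>0$ there is a positive $\beta$ such that
\begin{equation}\label{fail}
P\big(\|\pi^{\beta\nu}_t-\pi^\nu_t\|>2-\varepsilon\big)>0\quad\text{for every }t>0.
\end{equation}
\end{theorem}

Within this class, therefore, \eqref{mix} is necessary and sufficient for a deterministic bound tending to zero, even if the bound may depend on $\beta$ and $\nu$ as in \eqref{old}. Our last result shows that genericity cannot be dropped from Theorem \ref{th-conv}.

\begin{theorem}\label{th-bd}
Let $m=1$, $h_1<\cdots<h_d$, and let $\lambda_{jk}>0$ exactly when $|j-k|=1$. If $h_1,\ldots,h_d$ is an arithmetic progression, then \eqref{main} holds with
\[
\gamma=\frac{L}{e^4\,((d-1)!)^2}\Big(\frac{\ell}{L}\Big)^{2d-2},
\]
where $\ell$ is the smallest positive intensity. Otherwise the conclusion of Theorem \ref{th-conv} holds.
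\end{theorem}

We do not know the exact condition for chains with one-way transitions, or for arbitrary nongeneric $h$.

The main new step is Lemma \ref{lem-key}. It compares the weight of a non-extreme state with a geometric mean of the weights of the extreme ones, chosen so that the observation cancels from the ratio.

\section{Proof of Theorem \ref{th-main}}

We use the pathwise form of the filter, due to Clark \cite{Cl}. Distributions are row vectors. Put
\[
H(v)=\diag(h_k\cdot v),\quad v\in\mathbb{R}^m,\qquad
A=\Lambda-\frac1{2\sigma^2}\diag(|h_k|^2),
\]
so that $L=\sum_{j,k}|A_{jk}|$. For a continuous path $y$ in $\mathbb{R}^m$ and $s\le t$ define
\begin{equation}\label{robust}
\begin{split}
&\partial_tN(s,t)=N(s,t)\,e^{H(y_t)}Ae^{-H(y_t)},\qquad N(s,s)=\Id,\\
&M(s,t)=e^{-H(y_s)}N(s,t)\,e^{H(y_t)}.
\end{split}
\end{equation}
Then $M(s,t)M(t,u)=M(s,u)$. The matrix $M(s,t)$ is continuous in $y$ for the uniform norm and is unchanged if a constant is added to $y$. By irreducibility its entries are positive for $s<t$. When $y=Y/\sigma^2$, It\^o's formula shows that $M_t=M(0,t)$ solves the Zakai equation $dM_t=M_t(\Lambda\,dt+\sigma^{-2}H(dY_t))$. Hence the solutions of \eqref{wf} are
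\[
\pi^{\beta\nu}_t=\frac{\beta M(0,t)}{\|\beta M(0,t)\|},\qquad
\pi^{\nu}_t=\frac{\nu M(0,t)}{\|\nu M(0,t)\|}.
\]
From now on $y$ is an arbitrary continuous path, and these formulas define the two filters.

Let $x_t=x_0M(0,t)$, where $x_0$ is positive. By \eqref{robust},
\begin{equation}\label{logx}
\frac d{dt}\big(\log x_t(k)-h_k\cdot y_t\big)=A_{kk}+\sum_{j\ne k}r_{kj}(t),
\qquad r_{kj}(t)=\lambda_{jk}\frac{x_t(j)}{x_t(k)}.
\end{equation}
Let $\tilde x_t=\tilde x_0M(0,t)$ with any real $\tilde x_0$, and put $\rho_t(k)=\tilde x_t(k)/x_t(k)$. Then
\begin{equation}\label{rho}
\dot\rho_t(k)=\sum_{j\ne k}r_{kj}(t)\big(\rho_t(j)-\rho_t(k)\big),
\end{equation}
which is the smoothing equation used in \cite{CL}. Also
\begin{equation}\label{aver}
\rho_t(k)=\sum_j\frac{x_s(j)M_{jk}(s,t)}{x_t(k)}\,\rho_s(j),\qquad s\le t,
\end{equation}
is a convex combination of the entries of $\rho_s$. We often omit the time argument.

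Write $\Delta_t=\osc\rho_t=\max_k\rho_t(k)-\min_k\rho_t(k)$. Let $\delta(t)$ be the least constant such that $\Delta_t\le\delta(t)\Delta_0$ for all $y$, $x_0$ and $\tilde x_0$. Clearly
\begin{equation}\label{sub}
\delta(t)\le1,\qquad\delta(s+t)\le\delta(s)\delta(t).
\end{equation}

\subsection{Auxiliary lemmas}

The first two lemmas are variants of known facts (see \cite{CF,CF2} and \cite{CL} respectively) and do not use \eqref{mix}.

\begin{lemma}\label{lem-tv}
For all $\beta$ and $\nu$ we have $\|\pi^{\beta\nu}_t-\pi^\nu_t\|\le2\delta(t)$. If they are positive, then also $D(\pi^{\beta\nu}_t,\pi^\nu_t)\le\delta(t)D(\beta,\nu)$.
\end{lemma}

\begin{proof}
By continuity it suffices to treat positive $\beta,\nu$. Let $a$ and $b$ be the largest and smallest of the ratios $\beta(k)/\nu(k)$, so that $\mathcal H(\beta,\nu)=\log(a/b)$. Then
\[
\sup_{c>0}\osc\frac{c\beta}{c\beta+\nu}
=\sup_{c>0}\Big(\frac{ca}{1+ca}-\frac{cb}{1+cb}\Big)
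=\frac{\sqrt a-\sqrt b}{\sqrt a+\sqrt b}=D(\beta,\nu).
\]
The left side is unaffected by rescaling $\beta$ or $\nu$. Taking $\tilde x_0=c\beta$ and $x_0=c\beta+\nu$ proves the second claim.

The function $f=\beta/(\beta+\nu)$ has mean $1/2$ under $(\beta+\nu)/2$, and its mean absolute deviation is $\|\beta-\nu\|/4$. This deviation is at most $\frac12\osc f$, so $\|\beta-\nu\|\le2D(\beta,\nu)$. Apply this inequality to the two filters and use $D\le1$.
\end{proof}

\begin{lemma}\label{lem-osc}
The function $\Delta$ is locally Lipschitz. For almost every $t$ and any $p\ne q$ with $\rho_t(p)-\rho_t(q)=\Delta_t$,
\[
\dot\Delta_t\le-c_{pq}(t)\Delta_t,\qquad
c_{pq}=r_{pq}+r_{qp}+\sum_{j\ne p,q}\min(r_{pj},r_{qj}).
\]
Moreover $r_{pq}+r_{qp}\ge2\sqrt{\lambda_{pq}\lambda_{qp}}$ for all $p\ne q$, and so $\delta(t)\le e^{-\lambda_*t}$.
\end{lemma}

\begin{proof}
The function $\Delta$ is a maximum of finitely many $C^1$ functions. Let it be differentiable at $t>0$. Since $\Delta_s-\rho_s(p)+\rho_s(q)$ is nonnegative and vanishes at $s=t$, \eqref{rho} gives
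\[
\dot\Delta=-(r_{pq}+r_{qp})\Delta-\sum_{j\ne p,q}
\Big(r_{pj}\big(\rho(p)-\rho(j)\big)+r_{qj}\big(\rho(j)-\rho(q)\big)\Big).
\]
The two differences in each summand are nonnegative and add up to $\Delta$. The last claim follows from $r_{pq}r_{qp}=\lambda_{pq}\lambda_{qp}$.
\end{proof}

For the rest of this section assume \eqref{mix}, and set
\[
\kappa=\Big(\frac{4L}{\theta\ell}\Big)^{1/\theta},\qquad T=\frac1{\ell\kappa},
\qquad K=2\kappa^{4d}.
\]
Since $L\ge2d\ell$, $d\ge|\BB|\ge2$ and $\theta\le1/2$, we have
\begin{equation}\label{const}
\kappa\ge(8d/\theta)^2,\qquad\kappa\ge32^{1/\theta},\qquad LT\le1/100.
\end{equation}
Extend \eqref{theta} to $k\in\BB$ by putting $\theta_{kk}=1$ and $\theta_{kp}=0$ for $p\ne k$. Define
\[
g_t(k)=\prod_{p\in\BB}x_t(p)^{\theta_{kp}},\qquad
w_t(k)=\frac{x_t(k)}{g_t(k)},\qquad S_t=\sum_{k\in\mathbb{S}}w_t(k).
\]
Thus $w=1$ on $\BB$.

\begin{lemma}\label{lem-key}
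For every path $y$ and every positive $x_0$, we have $S_t\le K$ for all $t\ge T$.
\end{lemma}

\begin{proof}
Put
\[
R=\max_{p,q\in\BB}\frac{x(p)}{x(q)},\qquad J_p=\sum_{j\ne p}r_{pj},
\qquad J=\sum_{p\in\BB}J_p.
\]
By \eqref{mix} and \eqref{theta}, for all $j,k$,
\begin{equation}\label{R}
J\ge\ell R,\qquad\frac{g(j)}{g(k)}\ge\frac1R,\qquad\text{and}\qquad
\frac{g(j)}{g(k)}\le R^{1-\theta}\ \text{ if }k\notin\BB.
\end{equation}
The last bound holds because the largest of the $x(p)$, $p\in\BB$, enters $g(k)$ with exponent at least $\theta$.

By \eqref{theta}, the terms containing $y$ cancel when \eqref{logx} is applied to $\log w(k)$. So $w$ is continuously differentiable and, for $k\notin\BB$,
\begin{equation}\label{w}
\dot w(k)=\sum_{j\ne k}\lambda_{jk}\frac{g(j)}{g(k)}\,w(j)
+\Big(b_k-\sum_{p\in\BB}\theta_{kp}J_p\Big)w(k).
\end{equation}
Here $b_k=A_{kk}-\sum_p\theta_{kp}A_{pp}$. As all $A_{jj}\le0$, we have $|b_k|\le\max_j|A_{jj}|$.

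\medskip
{\bf 1.} \emph{Growth of $S$.} Summing \eqref{w} over $k\notin\BB$ gives
\[
\dot S\le LR^{1-\theta}S-\theta J(S-d).
\]
By the choice of $\kappa$,
\[
LR^{1-\theta}=\frac{\theta\ell}4\,\kappa^\theta R^{1-\theta}
\le\frac{\theta\ell}4(\kappa+R)\le\frac\theta4\Big(\frac1T+J\Big).
\]
Therefore
\begin{equation}\label{growth}
\frac d{dt}\log S\le\frac\theta4\Big(\frac1T-J\Big)\qquad\text{whenever }S\ge2d.
\end{equation}

\medskip
{\bf 2.} \emph{If $S_s=u>\kappa^{3d}$, then $S$ reaches $u/2$ within the time}
\[
\tau=T\big(\kappa^{3d}/u\big)^{1/(2d)}.
\]
Suppose instead that $S>u/2$ on $[s,s+\tau]$. Since $\tau\le T$, integration of \eqref{growth} gives $\int_s^{s+\tau}J\,dt\le1+(4\log2)/\theta$. With \eqref{const} this yields
\begin{equation}\label{intJ}
\int_s^{s+\tau}(J+L)\,dt\le\frac{3.3}\theta\le\log\kappa.
\end{equation}

Choose $k_0$ with $w_s(k_0)\ge u/d$. As $u/d>1$, this state is not extreme. Let $k_0,k_1,\ldots,k_n$ be a shortest route from $k_0$ to $\BB$ through transitions of intensity at least $\ell$. Only $k_n$ is extreme, and $1\le n\le d-2$. Split $[s,s+\tau]$ into consecutive intervals $I_1,\ldots,I_n$ of equal length. By the Cauchy--Schwarz inequality, \eqref{R}, \eqref{intJ} and \eqref{const},
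\[
\int_{I_i}\frac\ell R\,dt\ge\frac{(\ell\tau/n)^2}{\int_{I_i}\ell R\,dt}
\ge\frac{\theta(\ell\tau)^2}{4d^2}\ge\frac1{\kappa^{3}}\Big(\frac\tau T\Big)^2=:a.
\]

Let $\widetilde w_t=w_t\exp\int_s^t(J+L)$. By \eqref{w} and \eqref{R},
\[
\frac d{dt}\widetilde w(k)\ge\frac1R\sum_{j\ne k}\lambda_{jk}\widetilde w(j)\ge0,
\qquad k\notin\BB.
\]
Induction on $i=0,\ldots,n-1$ now shows that $\widetilde w(k_i)\ge a^iu/d$ on $I_{i+1}\cup\cdots\cup I_n$. Hence, by \eqref{intJ}, $w(k_{n-1})\ge a^{n-1}u/(d\kappa)$ on $I_n$. Since
$J\ge r_{k_nk_{n-1}}\ge\ell w(k_{n-1})/R$, we obtain
\[
\frac4\theta\ge\int_{I_n}J\,dt\ge\frac{a^nu}{d\kappa}.
\]
Consequently
\[
u\le\kappa^2a^{-n}=\kappa^{3n+2}(T/\tau)^{2n}<\kappa^{3d}(T/\tau)^{2d}=u,
\]
which is a contradiction.

\medskip
{\bf 3.} Fix $t\ge T$. Start at time $t-T$ and apply step 2 repeatedly, as long as the current level exceeds $\kappa^{4d}$. The levels form a geometric progression with ratio $1/2$, so the total time used is at most
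\[
T\kappa^{-1/2}\sum_{i\ge0}2^{-i/(2d)}\le4dT\kappa^{-1/2}<T.
\]
Thus $S\le\kappa^{4d}$ at some moment of $[t-T,t]$. Applying \eqref{growth} from the last such moment gives $S_t\le e^{\theta/4}\kappa^{4d}\le K$.
\end{proof}

Next we apply Lemma \ref{lem-key} in both directions of time to the smoothing distributions
\[
\mu^k_t(j)=\frac{x_t(j)M_{jk}(t,3T)}{x_{3T}(k)},\qquad0\le t\le3T.
\]

\begin{lemma}\label{lem-atom}
For every $k\in\mathbb{S}$ and $t\in[T,2T]$ there is $p\in\BB$ with $\mu^k_t(p)\ge K^{-2}$.
\end{lemma}

\begin{proof}
For a positive column $z$ put $z_t=M(t,3T)z$. By \eqref{robust}, the function $s\mapsto z_{3T-s}$ satisfies \eqref{logx} with $A$ transposed and with the path $s\mapsto-y_{3T-s}$. The proof of Lemma \ref{lem-key} used only the signs of the entries of $A$ and the stated properties of $\ell$ and $L$, all of which survive transposition. Hence
\[
z_t(j)=\widehat w_t(j)\prod_{p\in\BB}z_t(p)^{\theta_{jp}}\quad\text{with}\quad
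\sum_j\widehat w_t(j)\le K,\qquad t\le2T.
\]
By continuity the same is true when $z$ is the $k$-th unit vector. For that choice and $t\in[T,2T]$,
\[
1=\sum_j\mu^k_t(j)=\sum_jw_t(j)\widehat w_t(j)\prod_{p\in\BB}\mu^k_t(p)^{\theta_{jp}}
\le K^2\max_{p\in\BB}\mu^k_t(p).\qedhere
\]
\end{proof}

\subsection{The proof of \eqref{main}}

We use the standard variance dissipation identity for Markov chains; for related energy arguments in filter stability see \cite{KMM}. Differentiation with the help of \eqref{robust} gives
\[
\dot\mu^k(j)=\sum_{i\ne j}\big(\mu^k(j)r_{ji}-\mu^k(i)r_{ij}\big).
\]
Together with \eqref{rho} this implies
\[
\frac d{dt}\sum_j\mu^k_t(j)\rho_t(j)^2=-\mathcal E^k_t,\qquad
\mathcal E^k=\sum_{i}\sum_{j\ne i}\mu^k(i)\,r_{ij}\big(\rho(j)-\rho(i)\big)^2.
\]
After an affine change of $\rho$ we may assume that $\min\rho_0=0$ and $\max\rho_0=1$. Then $0\le\rho_t\le1$, and by \eqref{aver}
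\begin{equation}\label{mean}
\sum_j\mu^k_t(j)\rho_t(j)=\rho_{3T}(k),\qquad0\le t\le3T.
\end{equation}
As $\mu^k_{3T}$ is the unit mass at $k$ and $\rho_0^2\le\rho_0$, it follows that
\begin{equation}\label{energy}
\int_0^{3T}\mathcal E^k_t\,dt\le\rho_{3T}(k)\big(1-\rho_{3T}(k)\big).
\end{equation}

Let $k$ maximize and $k'$ minimize $\rho_{3T}$, and put
\[
\eta=1-\Delta_{3T}=\big(1-\rho_{3T}(k)\big)+\rho_{3T}(k').
\]
We claim that $\eta\ge\epsilon:=1/(\kappa K^2)$. This is clear if $\eta>K^{-2}/4$, so assume $\eta\le K^{-2}/4$. For each $t\in[T,2T]$, Lemma \ref{lem-atom} provides $p,q\in\BB$ with $\mu^k_t(p)\ge K^{-2}$ and $\mu^{k'}_t(q)\ge K^{-2}$. By \eqref{mean},
\[
\big(1-\rho_t(p)\big)+\rho_t(q)\le K^2\eta\le\tfrac14.
\]
Thus $\rho_t(p)-\rho_t(q)\ge3/4$. In particular $p\ne q$, and
\[
\mathcal E^k_t+\mathcal E^{k'}_t\ge\tfrac9{16}K^{-2}(r_{pq}+r_{qp})\ge\ell K^{-2}.
\]
Now \eqref{energy} gives $\eta\ge\ell TK^{-2}=\epsilon$, as claimed.

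We have shown that $\delta(3T)\le e^{-\epsilon}$. By \eqref{sub}, $\delta(t)\le e^{\epsilon}e^{-\epsilon t/(3T)}$. Here $e^\epsilon\le3/2$ and $\epsilon/(3T)=\ell\kappa^{-8d}/12=\gamma$, so Lemma \ref{lem-tv} completes the proof. \qed

\section{The proof of \eqref{rate}}

If $\lambda_*=0$, Theorem \ref{th-main} applies. So let all intensities be positive, take $\ell=\min_{j\ne k}\lambda_{jk}$, and number the states so that $\BB=\{1,d\}$. We keep the notation of the previous section and put
\[
a_0=1+\frac{\lambda_*}\ell,\quad \epsilon_1=\ell(a_0K)^{-1/\theta},\quad
\epsilon_2=\frac\ell{2LK},\quad\tau=\min\Big(T,\frac{\epsilon_2}{2\lambda_*}\Big).
\]

\medskip
{\bf 1.} At all times $t\ge T$,
\begin{equation}\label{excess}
c_{pq}-\lambda_*\ge
\begin{cases}
\epsilon_1,&\{p,q\}\ne\BB,\\
\epsilon_1\min\big(1,w(2)\big),&\{p,q\}=\BB.
\end{cases}
\end{equation}
To see this, let $x(p)\ge x(q)$. If $x(p)\ge a_0x(q)$, then $c_{pq}\ge r_{qp}\ge\lambda_*+\ell$, which suffices. Otherwise we use
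\[
c_{pq}\ge\lambda_*+\ell\xi,\qquad\xi=\max_{j\ne p,q}\frac{x(j)}{x(p)}.
\]
If $\{p,q\}=\BB$, then $x(2)\ge w(2)x(q)$, so $\xi\ge w(2)/a_0$. If $\{p,q\}\ne\BB$, then some $k\in\{p,q\}$ is not extreme, and some extreme state lies outside $\{p,q\}$. We may assume $\xi\le1$, and then Lemma \ref{lem-key} gives
\[
x(p)/a_0\le x(k)\le Kg(k)\le K\xi^\theta x(p).
\]
Hence $\xi\ge(a_0K)^{-1/\theta}$, which proves \eqref{excess}.

\medskip
{\bf 2.} Assume $\Delta_{3T}>0$, since otherwise there is nothing to estimate. Suppose first that for some $t\in[2T,3T]$ and $\{p,q\}=\BB$,
\begin{equation}\label{burst}
\rho_t(p)-\rho_t(q)=\Delta_t\qquad\text{and}\qquad\int_{t-\tau}^tJ\,ds\ge1.
\end{equation}
Normalize $\rho$ so that $\rho_{t-\tau}$ has minimum $0$ and maximum $1$, and let $f=1-\rho(p)+\rho(q)$. On $[t-\tau,t]$ we have $f\ge0$, and both $\rho(p)-\rho(j)$ and $\rho(j)-\rho(q)$ are at least $-f$. Lemma \ref{lem-key} gives $J\le LKR$, whence $r_{pq}+r_{qp}\ge\ell R\ge2\epsilon_2J$. By \eqref{rho},
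\[
\dot f\ge(r_{pq}+r_{qp})(1-f)-\sum_{j\ne p,q}(r_{pj}+r_{qj})f
\ge J(2\epsilon_2-f).
\]
So $f_t\ge2\epsilon_2(1-e^{-1})\ge\epsilon_2$, that is,
\[
\Delta_t\le(1-\epsilon_2)\Delta_{t-\tau}\le e^{-\lambda_*\tau-\epsilon_2/2}\Delta_{t-\tau}.
\]
Using Lemma \ref{lem-osc} on the rest of $[0,3T]$, we get $\Delta_{3T}\le e^{-3\lambda_*T-\epsilon_2/2}\Delta_0$.

\medskip
{\bf 3.} Suppose now that \eqref{burst} never occurs. Since $g(2)\le\max(x(1),x(d))$, equation \eqref{w} gives
\[
\dot w(2)\ge\ell-(J+L)w(2).
\]
If $t\in[2T,3T]$ and $|\rho_t(1)-\rho_t(d)|=\Delta_t$, then $\int_{t-\tau}^t(J+L)\,ds\le2$, and therefore $w_t(2)\ge\ell\tau e^{-2}$. As $\ell\tau\le1$, \eqref{excess} and Lemma \ref{lem-osc} yield
\[
\dot\Delta\le-\big(\lambda_*+\epsilon_1\ell\tau e^{-2}\big)\Delta
\quad\text{a.e. on }[2T,3T].
\]

Combining the two cases, we have $\delta(3T)\le e^{-3\lambda_*T-\epsilon}$, where
\[
\epsilon=\min\big(\epsilon_2/2,\ \epsilon_1\ell\tau Te^{-2}\big)\le1/4.
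\]
By \eqref{sub} and Lemma \ref{lem-osc}, $\delta(t)\le e^\epsilon e^{-(\lambda_*+\gamma')t}$ with $\gamma'=\epsilon/(3T)$. Lemma \ref{lem-tv} gives \eqref{rate}. \qed

\section{Proof of Theorem \ref{th-conv}}

We treat the observation path as a control and use the operations that it can perform in arbitrarily short time. This device is borrowed from geometric control theory (see the Lie saturate in \cite{J}).

For $t>0$ let $\mathcal M_t$ be the closure of the set of matrices $cM(0,t)$, over all $c>0$ and all continuous paths. Concatenation of paths gives $\mathcal M_s\mathcal M_t\subset\mathcal M_{s+t}$, and linear paths give $e^{tA+H(v)}\in\mathcal M_t$.

Let $\mathcal Z$ be the set of limits of sequences $M_n\in\mathcal M_{t_n}$ with $t_n\to0$. This set is closed, is stable under products and multiplication by positive numbers, and contains every $e^{H(v)}$. Inserting $e^{(t-t_n-t'_n)A}$ between two approximating sequences, we see that
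\begin{equation}\label{insert}
Ze^{tA}Z'\in\mathcal M_t\qquad\text{for }Z,Z'\in\mathcal Z,\ t>0.
\end{equation}

\subsection{Auxiliary lemmas}

These two lemmas need neither two-way transitions nor genericity.

\begin{lemma}\label{lem-kick}
Let $v\in\mathbb{R}^m$ be such that $a=\max\{v\cdot(h_k-h_j):\lambda_{jk}>0\}$ is positive. Let $A_v$ be the matrix with entries $\lambda_{jk}$ where $v\cdot(h_k-h_j)=a$, and zeros elsewhere. Then $e^{\alpha A_v}\in\mathcal Z$ for all $\alpha>0$.
\end{lemma}

\begin{proof}
Put $t_n=\alpha e^{-na}$. By \eqref{insert}, $\mathcal M_{t_n}$ contains $e^{-nH(v)}e^{t_nA}e^{nH(v)}$. This is the exponential of the matrix with entries $\alpha A_{jk}e^{n(v\cdot(h_k-h_j)-a)}$, and that matrix tends to $\alpha A_v$.
\end{proof}

\begin{lemma}\label{lem-select}
Suppose that $\mathcal Z$ contains a diagonal matrix $Z$ whose nonzero entries are indexed by a set $F$ with $|F|\ge2$. Suppose also that for some $q\in F$ and $v\in\mathbb{R}^m$,
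\[
\lambda_{kq}=\lambda_{qk}=0\quad\text{and}\quad v\cdot h_k<v\cdot h_q
\qquad\text{for all }k\in F\setminus\{q\}.
\]
Then the conclusion of Theorem \ref{th-conv} holds.
\end{lemma}

\begin{proof}
For a suitable real $s$, the $q$-th diagonal entry of $Ze^{sH(v)}$ equals the largest of the other entries. Divide the matrix by this entry and take powers. In the limit we find that $\mathcal Z$ contains the coordinate projection $\Pi$ onto a set $F'$ with $q\in F'\subset F$ and $|F'|\ge2$. By \eqref{insert}, for every $t>0$ and every real $s$,
\[
G_s:=\Pi e^{t\Pi A\Pi}e^{sH(v)}=\lim_{n\to\infty}\big(\Pi e^{tA/n}\Pi\big)^ne^{sH(v)}
\in\mathcal M_t.
\]
The diagonal of $G_s$ is positive on $F'$, and the off-diagonal entries in its $q$-th row and column vanish.

Choose $b>1$ with $2(b-1)/(b+1)>2-\varepsilon$. Let $\beta$ be obtained from $\nu$ by multiplying $\nu(q)$ by $b^2$ and normalizing. The ratio of the $q$-th entry of $\nu G_s$ to the sum of its other entries runs over $(0,\infty)$ as $s$ varies. Choose $s$ so that it equals $1/b$. The same ratio for $\beta G_s$ is then $b$, so the two normalized vectors are at distance at least $2(b-1)/(b+1)$.

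By continuity, the paths $y$ on $[0,t]$ with $y_0=0$ for which $\|\pi^{\beta\nu}_t-\pi^\nu_t\|>2-\varepsilon$ form a nonempty open set. By Girsanov's theorem the law of $Y$ on $[0,t]$ is equivalent to that of $\sigma W$. Hence $Y/\sigma^2$ belongs to this set with positive probability.
\end{proof}

\subsection{The proof of \eqref{fail}}

We suppose that the conclusion is false and derive \eqref{mix}. Call distinct states $j,k$ adjacent if $\lambda_{jk}>0$; this relation is symmetric. Let $E_{jk}$ denote the matrix units. By Lemma \ref{lem-select},
\begin{equation}\label{adj}
E_{pp}+E_{qq}\in\mathcal Z\ \text{ and }\ h_p\ne h_q
\quad\Longrightarrow\quad p\text{ and }q\text{ are adjacent}.
\end{equation}

Call an ordered adjacent pair $(i,j)$ \emph{exposed} if, for some $v$, it is the only maximizer of $v\cdot(h_j-h_i)$ among such pairs. The maximum is then positive, and $(j,i)$ is exposed by $-v$. By Lemma \ref{lem-kick}, for all $\alpha,\alpha'>0$ the set $\mathcal Z$ contains
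\[
B_{ij}(\alpha,\alpha')=(\Id+\alpha E_{ij})(\Id+\alpha'E_{ji})
=\Id+\alpha E_{ij}+\alpha'E_{ji}+\alpha\alpha'E_{ii}.
\]

\medskip
{\bf 1.} \emph{Every $q\in\BB$ belongs to an exposed pair.} Since $h$ is generic, the vectors $v$ with $v\cdot h_q>v\cdot h_k$ for all $k\ne q$ form a nonempty open set. Outside finitely many hyperplanes, every $v$ exposes a pair. Take $v$ with both properties, and let $(i,j)$ be the pair that it exposes. Then $i\ne q$, because $v\cdot h_j>v\cdot h_i$.

Suppose that $j\ne q$. The diagonal matrix $V=e^{-v\cdot h_q}e^{H(v)}\in\mathcal Z$ has $V_{qq}=1$ and $V_{kk}<1$ for $k\ne q$. Hence
\[
V^nB_{ij}\big(V_{ii}^{-n},V_{ii}^{-n}\big)V^n
=V^{2n}+V_{jj}^n(E_{ij}+E_{ji})+E_{ii}\longrightarrow E_{qq}+E_{ii}.
\]
By \eqref{adj}, $i$ and $q$ are adjacent. But $v\cdot(h_q-h_i)>v\cdot(h_j-h_i)$, contrary to the choice of $(i,j)$. So $j=q$.

\medskip
{\bf 2.} Suppose that distinct $p,q\in\BB$ are not adjacent. By step 1 there are exposed pairs $(p,i)$ and $(q,j)$. Necessarily $i,j\notin\{p,q\}$, although $i=j$ is possible. Multiplying out, we find
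\[
n^{-3}B_{pi}(n,n^2)B_{qj}(n^2,n)=E_{pp}+E_{qq}+O(1/n).
\]
Thus $E_{pp}+E_{qq}\in\mathcal Z$, which contradicts \eqref{adj}. Hence \eqref{mix} holds. \qed

\section{Proof of Theorem \ref{th-bd}}

{\bf 1.} Let $h_{k+1}-h_k=a$ for all $k$. Fix a path $y$ and put $\alpha_t=e^{-ay_t}$. The matrix $B_t=e^{H(y_t)}Ae^{-H(y_t)}$ has the entries $\lambda_{k,k+1}\alpha_t$ above the diagonal and $\lambda_{k+1,k}/\alpha_t$ below it. Choose $s$ so that
\[
\int_0^s\alpha_t\,dt\int_0^s\alpha_t^{-1}\,dt=L^{-2}.
\]
The left side is at least $s^2$, so such an $s$ exists and $s\le1/L$. Adding a constant to $y$, we make both integrals equal to $1/L$.

Now $\int_0^s\sum_{j,k}|B_t(j,k)|\,dt\le1$, so all entries of $N(0,s)$ are at most $e$. On the other hand, $e^{Ls}N(0,s)$ is the sum of the iterated integrals of the nonnegative matrices $B_t+L\,\Id$. Keeping only the monotone route from $j$ to $k$ gives
\[
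N_{jk}(0,s)\ge\frac{(\ell/L)^{|j-k|}}{e\,|j-k|!}\ge\frac{(\ell/L)^{d-1}}{e\,(d-1)!}.
\]

We finish with the classical cross-ratio argument (compare \cite{AZ}). Diagonal factors do not change cross-ratios, so $M=M(0,s)$ satisfies
\[
M_{il}M_{jk}\ge\phi\,M_{ik}M_{jl}\quad\text{for all }i,j,k,l,\qquad
\phi=\frac{(\ell/L)^{2d-2}}{e^4((d-1)!)^2}.
\]
Multiply by $x_0(i)x_0(j)$ and sum over $j$. For the weights $Q_{ki}=x_0(i)M_{ik}/x_s(k)$ of \eqref{aver} we obtain $Q_{li}\ge\phi Q_{ki}$. Hence
\[
\Delta_{1/L}\le\Delta_s\le(1-\phi)\Delta_0.
\]
So $\delta(1/L)\le e^{-\phi}$, and \eqref{sub} and Lemma \ref{lem-tv} give \eqref{main} with $\gamma=L\phi$.

\medskip
{\bf 2.} Suppose that the steps $h_{k+1}-h_k$ are not all equal, so that $d\ge3$, and let $a$ be the largest step. Cut $\mathbb{S}$ into blocks of consecutive states at every step smaller than $a$. There are at least two blocks, and some block has more than one state.

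Let $q$ be the first state of the last block. We may assume $q\ge3$. Indeed, if $q=2$, reverse the numbering and change the signs of $h$ and $Y$. This does not affect the filter, and the last block becomes $\{d\}$.

By Lemma \ref{lem-kick} with $v=\pm1$, for every $u>0$ the set $\mathcal Z$ contains
\[
Z_n=e^{nH(1-u)}\exp\big(e^{na}A_1\big)\exp\big(e^{na}A_{-1}\big)e^{nH(1-u)}.
\]
This matrix is block diagonal. If $j,k$ lie in a block $G$, the leading contribution to $Z_n(j,k)$ comes from the route that climbs from $j$ to the last state of $G$ and then descends to $k$. Thus, with constants $C_{jk}>0$,
\[
Z_n(j,k)\sim C_{jk}\exp\Big(n\big(2\max_Gh-u(h_j+h_k)\big)\Big),\qquad n\to\infty.
\]
Within $G$ the exponent is largest only when $j=k$ is the first state of $G$. There it equals $2nf_G(u)$, where
\[
f_G(u)=\max_Gh-u\min_Gh.
\]

At $u=0$ the last block is the only maximizer of $f_G(u)$, and for large $u$ the first block is. Let $u>0$ be the smallest value at which the last block shares the maximum with another one. After rescaling, $Z_n$ tends to a diagonal matrix in $\mathcal Z$ supported by the set $F$ of first states of the maximizing blocks. We have $q\in F$ and $|F|\ge2$, and $h_k<h_q$ for the other states $k\in F$.

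The only neighbour of $q$ that could lie in $F$ is $q-1$. In that case $\{q-1\}$ would be a maximizing block, with the value $(1-u)h_{q-1}$. This value is exceeded by the last block if $u<1$, by any block with more than one state if $u=1$, and by the first block if $u>1$ (here we use $q-1>1$). So $q-1\notin F$, and Lemma \ref{lem-select} applies with $v=1$. \qed

\end{document}
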